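# Instance-optimal estimation of supports with positive reach using the Delaunay polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent points from a distribution $P$ on $\mathbb R^d$ whose support $S$ is compact and has reach at least $\tau$. The support may have any dimension, a boundary or corners, and $P$ need not have a density. We prove that the Delaunay polyhedron (alpha-shape) with a fixed radius $r\in[\tau/4,\tau/2]$ is optimal in Hausdorff distance at every such $P$, in the following local minimax sense.

Let $t\le\tau/8$. Suppose that some estimator, which may know $P$, has error less than $t/4$ with probability at least $1-\delta$, both under $P$ and under each truncation of $P$ by a ball of radius $\tau/2+t$ entering $S$ to depth $t$. Then, under $P$, the polyhedron has error less than $90t$ with probability at least $1-2\delta$, minus the exponentially small probability that the sample is not $\tau/8$-dense in $S$. No logarithm is lost, and the constants do not depend on any dimension. For a $\tau/8$-dense sample the polyhedron also has the homotopy type of $S$.

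For a $\mathcal C^2$ manifold of dimension $m$ with corners of order $k<m$, and a density comparable to the power $\alpha\ge0$ of the distance to the boundary, the resulting rate is $(\ln n/n)^{2/(m+k+2\alpha)}$. If small balls have at least polynomial mass, the radius can be chosen from the data alone.

*Keywords and phrases:* Delaunay complex, alpha-shape, support estimation, manifold estimation, reach, local minimax risk.

## 1. Introduction

Suppose that the points of $\mathcal X_n=\{X_1,\dots,X_n\}$ are drawn independently from an unknown distribution $P$ on $\mathbb R^d$, and that we want to recover the support $S$ of $P$ in Hausdorff distance. When $S$ is regular, one can do much better than the sample itself. This has been shown model by model, with different estimators.

For a convex support one takes the convex hull, whose rate ranges from $(\ln n/n)^{1/d}$ to $(\ln n/n)^{2/(d+1)}$ according to the smoothness of the boundary [13], [8]. For a smooth non-convex domain, the second rate is reached by the $r$-convex hull [20] and by local convex hulls [4]. For a closed $m$-dimensional manifold, the minimax rate is $(\ln n/n)^{2/m}$ [17], [18]. It is reached by the tangential Delaunay complex [2] and, without tuning, by the $t$-convex hull of Divol [12].

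Aamari, Aaron and Levrard [1] joined the last two models. They obtained the rate $(\ln n/n)^{2/(m+1)}$ for manifolds with a $\mathcal C^2$ boundary and a density bounded above and below, with a lower bound that matches up to logarithms. Their procedure uses the dimension, estimated tangent spaces and several tuned scales.

Our starting point is an observation of Aaron [3]. For a smooth $d$-dimensional support, she kept the Delaunay simplices whose circumradius is below a *constant*. She obtained the rate $(\ln n/n)^{2/(d+1+2\alpha)}$ when the density decays at the boundary with exponent $\alpha$, although the estimator does not use $\alpha$. She asked whether the hypothesis on the dimension can be removed, and how the radius should be chosen.

We show that a constant radius adapts to every distribution whose support has positive reach. All the supports above are of this kind, and so are manifolds with corners and many sets whose dimension varies from place to place. The only change needed in the estimator is to keep the Delaunay cells of all dimensions.

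**Definition 1** (The $r$-Delaunay polyhedron). *Let $\mathcal X\subset\mathbb R^d$ be finite and non-empty. For $z\in\mathbb R^d$, let $\sigma(z)$ be the convex hull of the points of $\mathcal X$ nearest to $z$. We set*
$$D_r(\mathcal X)=\bigcup_{z:\ d(z,\mathcal X)\le r}\sigma(z).$$

This finite union of polytopes is the classical alpha-shape [15], [14]. For points in general position, its $d$-dimensional cells are the simplices used in [3]. We do not assume general position.

Since $P$ is arbitrary, no single rate describes the error. We use instead the depth $g$ to which an empty ball, centered at a fixed distance from $S$, can enter $S$. Theorem 1 shows that the error of $D_r$ is at most $9g$ once the sample resolves the reach. Theorem 2 shows that an error of order $g$ is unavoidable, even for a statistician who knows $P$ and only has to find which ball, if any, has been removed from it. Comparing an estimator with the minimax risk of a small model built around the true distribution follows the approach of Cai and Low [9].

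Section 2 fixes the notation and hypotheses. Section 3 states these two theorems, a rule for choosing the radius, and explicit rates. Section 4 contains the proofs.

## 2. Notations, definitions and hypotheses

### 2.1. Notations and definitions

Open and closed balls are written $\mathcal B(x,s)$ and $\overline{\mathcal B}(x,s)$. The interior $\mathring A$ and the boundary $\partial A$ are taken in $\mathbb R^d$. The Hausdorff distance is $d_H$, and "e.a.s." means eventually almost surely.

The *reach* of a compact set $S$ is the supremum of the $s$ such that every $z$ with $d(z,S)<s$ has a unique nearest point $\pi(z)$ in $S$. Fix a finite $\tau$ with $0<\tau\le\operatorname{reach}(S)$, and put $\rho=\tau/2$. We call a unit vector $\nu$ a *normal* at $p\in S$ if
$$\langle \nu,x-p\rangle\le \frac{\|x-p\|^2}{2\tau}\qquad\text{for all }x\in S.$$

We use three facts from Federer [16, Theorems 4.8 and 4.18].

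- The map $\pi$ is continuous on $\{d(\cdot,S)<\tau\}$.
- If $0<d(z,S)<\tau$, then $(z-\pi(z))/d(z,S)$ is a normal at $\pi(z)$. By passing to the limit, every point of $\partial S$ has a normal.
- A unit vector whose scalar product with every tangent vector to $S$ at $p$ is non-positive is a normal at $p$.

If $\nu$ is a normal at $p$, $0\le s\le\tau$ and $x\in S$, then
$$\|x-p-s\nu\|^2-s^2=\|x-p\|^2-2s\langle\nu,x-p\rangle\ \ge\ \Big(1-\frac s\tau\Big)\|x-p\|^2. \tag{1}$$
In particular, $d(p+s\nu,S)=s$.

**Definition 2** (Lenses and gap). *Let $Z=\{z: d(z,S)=\rho\}$. For $z\in Z$, the lens of depth $t$ is $L(z,t)=S\cap\mathcal B(z,\rho+t)$. For a finite non-empty $\mathcal X\subset S$, set*
$$g(\mathcal X)=\max_{z\in Z}d(z,\mathcal X)-\rho,\qquad \varepsilon(\mathcal X)=d_H(\mathcal X,S).$$

Thus the gap $g$ is the depth of the deepest lens containing no observation. Empty lenses are also used in [3]. We always have $0\le g\le\varepsilon$, and $g$ is often of much smaller order. We write $g_n$ and $\varepsilon_n$ when $\mathcal X=\mathcal X_n$.

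### 2.2. Hypotheses

Throughout, $P$ is a Borel probability measure whose support $S$ is compact and has reach at least $\tau$. Any further hypothesis is stated where it is needed.

We take $r\in[\tau/4,\tau/2]$. Since $\tau$ is only a lower bound for the reach, this covers every fixed radius $r\le \operatorname{reach}(S)/2$.

## 3. Properties of the estimator

### 3.1. About the error of the polyhedron

The first result is deterministic.

**Theorem 1.** *Let $S\subset\mathbb R^d$ be compact with reach at least $\tau$. Let $\mathcal X\subset S$ be finite with $\varepsilon(\mathcal X)\le\tau/8$, and let $r\in[\tau/4,\tau/2]$. Then*
$$d_H(D_r(\mathcal X),S)\le 9\,g(\mathcal X),\qquad d_H(\partial D_r(\mathcal X),\partial S)\le 18\,g(\mathcal X),$$
*and $D_r(\mathcal X)$ is homotopy equivalent to $S$.*

The topological statement is of a known type [19], [5], [14], and is included for completeness. The new part is the bound by $g$. The interior of $S$ may contain empty balls of radius $\tau/8$ without affecting it.

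### 3.2. About its optimality

**Definition 3** (The local model). *Let $0<t\le\tau/8$. For $z\in Z$, put $B_z=\mathcal B(z,\rho+t)$. If $P(B_z)<1$, let $P_z$ be $P$ conditioned on the complement of $B_z$, and choose a compact set $T_z$ with*
$$S\setminus B_z\ \subset\ T_z\ \subset\ \mathbb R^d\setminus B_z .$$
*The local model $\mathcal M_t$ consists of the pair $(P,S)$ and the pairs $(P_z,T_z)$. Its minimax probability of error is*
$$\mathcal R_n(P,t)=\inf_{\hat S}\ \sup_{(Q,T)\in\mathcal M_t}Q^{n}\big(d_H(\hat S,T)\ge t/4\big).$$
*The infimum is over all estimators based on $n$ observations, including those that depend on $P$ and $t$.*

The set $T_z$ is the shape to be recovered when the data come from $P_z$. Our lower bound holds for every choice of these sets. They can be chosen with a reach of the same order as that of $S$.

**Property 1.** *There is an absolute constant $c>0$ such that the following holds for every $z\in Z$.*

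*(i) If $t\le c\tau$, one can choose $T_z$ with reach at least $c\tau$, equal to $S$ outside $\mathcal B(\pi(z),5\sqrt{\tau t})$, and such that $d_H(T_z,S)\le 4t$.*

*(ii) Suppose that, for some $\kappa\in(0,1]$, the set $S\cap\overline{\mathcal B}(x,s)$ contains a ball of radius $\kappa s$ whenever $x\in S$ and $0<s\le\tau$. If $t\le c\kappa^2\tau$, then $T_z=S\setminus B_z$ is the support of $P_z$, has reach at least $c\kappa\tau$, and satisfies $d_H(T_z,S)\le 2t/\kappa$.*

Case (ii) covers the supports of [3], convex bodies and $d$-dimensional domains with corners. In case (i), the set $T_z$ carries $P_z$ but may be larger than its support. The added points play no part in the lower bound.

We can now state the main result. The quantities $g_n$ and $\varepsilon_n$ are always computed with respect to $S$.

**Theorem 2.** *Let $P$ be a probability measure on $\mathbb R^d$ whose support $S$ is compact with reach at least $\tau$. Let $n\ge1$ and $0<t\le\tau/8$. For every choice of the sets $T_z$, the following statements hold.*

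*(a) We have $P^n(g_n\ge 10t)\le 2\mathcal R_n(P,t)$. Consequently,*
$$P^n\Big(\sup_{\tau/4\le r\le\tau/2}d_H(D_r(\mathcal X_n),S)\ge 90t\Big)\ \le\ 2\,\mathcal R_n(P,t)+P^n(\varepsilon_n>\tau/8).\tag{2}$$

*(b) Let $E=\{\varepsilon_n\le\tau/8,\ 10t\le g_n\le 20t\}$, and suppose that $P^n(E)>0$. On $E$,*
$$d_H(D_r(\mathcal X_n),T)\le 180t+d_H(S,T)$$
*for all $(Q,T)\in\mathcal M_t$ and all $r\in[\tau/4,\tau/2]$. On the other hand, for every estimator $\hat S$ there is a pair $(Q,T)\in\mathcal M_t$ with $Q^n(E)>0$ and*
$$Q^n\big(d_H(\hat S,T)\ge t/4\ \big|\ E\big)\ge \tfrac12 .$$

The last term of (2) does not depend on $t$. If $N$ open balls of radius $\tau/16$ centered in $S$ cover $S$, and each has mass at least $\mu>0$, this term is at most $Ne^{-n\mu}$.

Part (a) compares the error of the polyhedron at $P$ with the best possible performance around $P$, at every sample size. One could suspect that this comparison holds only because some $P_z$ is much harder to estimate than $P$. Part (b) addresses this. With the sets of Property 1(i), every estimator is forced to err by $t/4$ on the very samples for which the polyhedron is within $184t$ of all the shapes in the model.

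### 3.3. About the choice of the radius

Below the reach, all the cells of a dense sample are small. Above it, a large cell appears. For $n\ge2$ we therefore set
$$\hat\tau_n=\min\Big(\operatorname{diam}\mathcal X_n,\ \inf\big\{d(z,\mathcal X_n):\operatorname{diam}\sigma(z)>1/\ln n\big\}\Big),\qquad \hat D_n=D_{\hat\tau_n/3}(\mathcal X_n).$$
A different consistent estimator of the reach is given in [11].

**Theorem 3.** *Suppose that $S$ is compact, has positive reach and is not a single point. Suppose also that $P(\mathcal B(x,s))\ge a_0s^{b_0}$ for some $a_0,b_0>0$, all $x\in S$ and all $0<s\le 1$. Put $\tau=\min(\operatorname{reach}(S),\operatorname{diam}S)$.*

*Then $\hat\tau_n\to\tau$ almost surely. Hence the conclusions of Theorem 1 hold e.a.s. for $\hat D_n$. Inequality (2) also holds for $\hat D_n$, with its last term replaced by one that tends to $0$ and does not depend on $t$.*

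### 3.4. About explicit rates

We call a compact set $S$ an *$m$-dimensional manifold with corners of order $k$* if, near each of its points, it is the image of a relatively open subset of $\mathbb R^{m-j}\times\mathbb R_+^{j}\times\{0\}^{d-m}$ by a local $\mathcal C^2$ diffeomorphism of $\mathbb R^d$, for some $j\le k$. We take $k$ as small as possible.

Its manifold boundary $bS$ consists of the points where one of the $j$ constrained coordinates vanishes. Thus $k=0$ for a closed manifold and $k=1$ for a manifold with smooth boundary.

**Corollary 1.** *Let $S$ be an $m$-dimensional manifold with corners of order $k<m$. Suppose that $P$ has a density $f$ with respect to the $m$-dimensional volume, and that*
$$f_0\,d(x,bS)^\alpha\le f(x)\le f_1\,d(x,bS)^\alpha$$
*for some $f_0,f_1>0$ and $\alpha\ge0$. When $k=0$, take $\alpha=0$ and read this as $f_0\le f\le f_1$. Put*
$$v_n=\Big(\frac{\ln n}{n}\Big)^{\frac{2}{m+k+2\alpha}}.$$
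*Then $S$ has positive reach, and $d_H(\hat D_n,S)/v_n$ is e.a.s. bounded. The same holds for $D_r(\mathcal X_n)$ with any fixed $0<r\le\operatorname{reach}(S)/2$. Moreover, $\liminf_n\mathcal R_n(P,cv_n)\ge1/2$ for some $c>0$.*

One estimator, with no parameter, thus attains the rate of [17] ($k=0$), of [1] ($k=1$, $\alpha=0$) and of [3] ($m=d$, $k=1$). To our knowledge, the rates are new for curved manifolds with $m<d$ and $\alpha>0$, and for non-convex supports with $k\ge2$.

### 3.5. A remark about computation

One does not have to build the Delaunay complex to use $D_r$. For $y\in\mathbb R^d$, define
$$F_y(z)=d(z,\mathcal X)^2-\|z-y\|^2=\min_{x\in\mathcal X}\big(\|x\|^2-\|y\|^2+2\langle z,y-x\rangle\big).$$
By Lemma 1(a) below, $y\in D_r(\mathcal X)$ if and only if $M=\sup F_y$ is finite and
$$M+\min\{\|z-y\|^2: F_y(z)\ge M\}\le r^2.$$
This test consists of one linear program and one convex quadratic program. Similarly, $\hat\tau_n$ requires one convex quadratic program for each pair of observations. For rational data, both computations take time polynomial in $n$, $d$ and the bit length.

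## 4. Proofs

Five auxiliary lemmas are stated where they are first needed. They are proved in Section 4.6.

### 4.1. Proof of Theorem 1

Write $D_r$, $g$ and $\varepsilon$ without their argument, and recall that $g\le\varepsilon\le\tau/8$.

**Lemma 1.** *Let $\mathcal X$ be finite and non-empty, and let $y\in\mathbb R^d$.*

*(a) The function $F_y$ is concave, and $z$ maximizes it if and only if $y\in\sigma(z)$. In that case, if $y=\sum\lambda_ix_i$ is a convex combination of points of $\mathcal X$ nearest to $z$, then $F_y(z)=\sum\lambda_i\|x_i-y\|^2$.*

*(b) If $z$ maximizes $F_y$ on a ball $\overline{\mathcal B}(z_0,a)$ with $a>0$, then*
$$d(y,\sigma(z))\le \frac{F_y(z)-F_y(z_0)}{2a}.$$
*If moreover $y\notin\sigma(z)$, then $\|z-z_0\|=a$.*

Part (a) is the usual duality between Voronoi and Delaunay cells. Part (b) is in the spirit of the stability of critical points in [10].

**Lemma 2.** *If $g\le\tau/8$, $z\notin\mathring S$ and $d(z,S)\le\rho$, then $d(z,\mathcal X)^2\le d(z,S)^2+\frac94\tau g$.*

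#### 4.1.1. First part: points of $S$ outside $D_r$

Let $p\in S\setminus D_r$ and $a=\tau/8$. Let $z$ maximize $F_p$ on $\overline{\mathcal B}(p,a)$. Since $d(z,\mathcal X)\le a+\varepsilon\le r$, we have $\sigma(z)\subset D_r$. As $F_p(p)\ge0$, Lemma 1(b) gives $\|z-p\|=a$ and
$$0<2a\,d(p,D_r)\le F_p(z)=d(z,\mathcal X)^2-a^2 .$$
Hence $d(z,\mathcal X)>a\ge\varepsilon$, which forces $z\notin S$.

Put $s=d(z,S)\le a$. By Lemma 2,
$$2a\,d(p,D_r)+(a^2-s^2)\le\tfrac94\tau g .$$
Both terms on the left are non-negative, so $d(p,D_r)\le 9g$ and $a-s\le 18g$. The segment $[p,z]$ meets $\partial S$ at a point whose distance to $z$ is at least $s$. We conclude that
$$d(p,D_r)\le 9g\quad\text{and}\quad d(p,\partial S)\le 18g\qquad\text{for all }p\in S\setminus D_r.\tag{3}$$

#### 4.1.2. Second part: points of $D_r$ outside $S$

Let $y=\sum\lambda_ix_i\in\sigma(z)$ with $d(z,\mathcal X)\le r$, and suppose that $e=d(y,S)>0$. By Lemma 1(a), $e^2\le F_y(z)\le r^2$, so $e\le\rho$.

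Write $y=\pi(y)+e\nu$ and put $w=\pi(y)+\tau\nu$. Then $d(w,\mathcal X)\ge d(w,S)=\tau$. Since $z$ maximizes $F_y$,
$$F_y(z)\ge F_y(w)\ge\tau^2-(\tau-e)^2\ge\tfrac32\tau e.\tag{4}$$

Suppose first that $z\notin S$, and let $p=\pi(z)$. Since $d(z,S)\le\rho$, inequality (1) and Lemma 2 give $\|x_i-p\|^2\le\frac92\tau g$ for all $i$. Therefore
$$F_y(z)=\sum\lambda_i\|x_i-y\|^2\le\sum\lambda_i\|x_i-p\|^2\le\tfrac92\tau g .$$

Suppose now that $z\in S$. The segment $[z,w]$ meets $\partial S$ at some point $z'$. By concavity and Lemma 2,
$$F_y(w)\le F_y(z')\le d(z',\mathcal X)^2\le\tfrac94\tau g.$$

In both cases, (4) yields
$$d(y,S)\le 3g\qquad\text{for all }y\in D_r.\tag{5}$$

#### 4.1.3. Conclusions

*For the support.* The bound $9g$ follows from (3) and (5).

*For the boundary.* Let $y\in\partial D_r$. If $y\notin\mathring S$, then $d(y,\partial S)\le3g$ by (5). Otherwise $y$ is a limit of points of $S\setminus D_r$, and $d(y,\partial S)\le18g$ by (3).

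Conversely, let $p\in\partial S$ and let $\nu$ be a normal at $p$. By (5), $p+s\nu\notin D_r$ for $3g<s\le\tau$. So $p$ is at distance at most $9g$ from both $D_r$ and its complement, and hence from $\partial D_r$.

*For the homotopy type.* Let $U=\{z:d(z,\mathcal X)\le r\}$. As $\varepsilon\le r/2$, this set contains every point within $r/2$ of $S$.

Take $z=p+s\nu\in U$ with $p=\pi(z)$ and $s>r/2$, and take $x\in\mathcal X$ with $\|x-z\|\le r$. By (1), $\|x-p\|^2\le\frac32r^2$, so $\langle\nu,x-p\rangle\le 3r/8$. The function $u\mapsto\|p+u\nu-x\|$ is therefore increasing on $[r/2,s]$, and $[p,z]\subset U$. Thus $U$ deformation retracts onto $S$.

Now consider $G=\{(z,y):z\in U,\ y\in\sigma(z)\}$. This compact semialgebraic set projects onto $U$ with convex fibers. It also projects onto $D_r$ with convex fibers: by Lemma 1(a), the fiber over $y$ is the set of maximizers $z$ of $F_y$ such that $\|z-y\|^2\le r^2-\max F_y$.

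A continuous surjection between compact triangulable spaces, with contractible and locally contractible fibers, is a homotopy equivalence. This is Smale's theorem [21] combined with Whitehead's theorem. Hence $D_r\simeq G\simeq U\simeq S$. ∎

### 4.2. Proof of Theorem 2

We construct one finite family of lenses with two properties. Every lens of depth $10t$ contains one of them, and removing different members produces well separated shapes. The construction resembles the economic cap covering of convex bodies [7]. It involves no volumes, which is why the dimension does not appear.

**Lemma 3.** *Let $z,z'\in Z$ and $0<t\le\tau/8$. If $L(z,t)\not\subset L(z',10t)$, there is an $x'\in S$ with*
$$\|x'-z\|<\rho+t/2\qquad\text{and}\qquad\|x'-z'\|>\rho+t.$$

Pick $z_1\in Z$. As long as possible, pick $z_j\in Z$ such that $L(z_j,10t)$ contains none of the lenses $L(z_i,t)$ with $i<j$. The chosen points are more than $9t$ apart, so the process stops with a finite family $z_1,\dots,z_N$. Every lens of depth $10t$ then contains some $L(z_i,t)$. Therefore
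$$\{g_n\ge10t\}\ \subset\ \bigcup_{i}V_i,\qquad\text{where } V_i=\{\mathcal X_n\cap B_{z_i}=\emptyset\}.\tag{6}$$

We discard the indices with $P(B_{z_i})=1$, since their events $V_i$ are $P^n$-null. For the others, write $P_i=P_{z_i}$, $T_i=T_{z_i}$ and $w_i=P^n(V_i)$. For every event $A$,
$$P^n(A\cap V_i)=w_i\,P_i^n(A).\tag{7}$$

For $i<j$, Lemma 3 gives a point of $S\setminus B_{z_j}\subset T_j$ at distance more than $t/2$ from the complement of $B_{z_i}$. So $d_H(T_i,T_j)\ge t/2$. The point $\pi(z_i)$ shows that $d_H(S,T_i)\ge t$. Hence, for any estimator $\hat S$, the events
$$A_0=\{d_H(\hat S,S)<t/4\},\qquad A_i=\{d_H(\hat S,T_i)<t/4\}$$
are pairwise disjoint.

Let $E\subset S^n$ be any event with $P^n(E)>0$. Let $\beta$ be the largest of $P^n(A_0^c\mid E)$ and the numbers $P_i^n(A_i^c\mid E)$ with $P_i^n(E)>0$. Using disjointness, (7) and (6), we get
$$\begin{aligned}
P^n(E)&\ge P^n(A_0\cap E)+\sum_i w_iP_i^n(A_i\cap E)\\
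&\ge(1-\beta)\Big(P^n(E)+\sum_iP^n(E\cap V_i)\Big)\\
&\ge(1-\beta)(1+u)\,P^n(E),
\end{aligned}$$
where $u=P^n(g_n\ge10t\mid E)$. It follows that $\beta\ge u/(1+u)\ge u/2$.

Taking $E=S^n$ gives the first claim of (a), and Theorem 1 then gives (2). Taking the event $E$ of (b), for which $u=1$, gives the lower bound in (b). The upper bound in (b) follows from Theorem 1 and the triangle inequality. ∎

### 4.3. Proof of Property 1

The next two lemmas express the known link between reach and defect of convexity; see [6].

**Lemma 4.** *Let $x_0,x_1\in\mathbb R^d$ and $\theta\in[0,1]$. Put $x_\theta=(1-\theta)x_0+\theta x_1$ and $V=\theta(1-\theta)\|x_0-x_1\|^2$. For $w\ne x_\theta$,*
$$(1-\theta)\|x_0-w\|+\theta\|x_1-w\|\le\|x_\theta-w\|+\frac{V}{2\|x_\theta-w\|}.\tag{8}$$
*If $d(x_\theta,S)\le\rho$, then*
$$d(x_\theta,S)\le(1-\theta)\,d(x_0,S)+\theta\, d(x_1,S)+V/\tau.\tag{9}$$

**Lemma 5.** *Let $T$ be compact. Suppose that $d\big(\frac{x_0+x_1}2,T\big)\le K\|x_0-x_1\|^2$ for all $x_0,x_1\in T$ with $\|x_0-x_1\|\le2h_0$. Then $T$ has reach at least $\min(h_0,1/(8K))$.*

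Rescale so that $\tau=1$. Write $p=\pi(z)$, $R=\rho+t$ and $B=B_z$. In this proof $C$ denotes absolute constants, and $c$ is taken small enough with respect to them.

In case (i), fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,16]$ and to $0$ on $[25,\infty)$. Put
$$b(x)=2t\,\chi(\|x-p\|^2/t),\qquad\Lambda=4.$$
In case (ii), put $b=0$ and $\Lambda=2/\kappa$. In both cases $\|\nabla b\|\le C\sqrt t\le1/2$, the Hessian of $b$ has operator norm at most $C$, and $\Lambda^2t\le16c$. Define
$$A=\{x: d(x,S)\le b(x)\},\qquad T=A\setminus B .$$

*Step 1: $A$ is nearly convex.* Let $x_0,x_1\in A$ with $\|x_0-x_1\|\le1/4$. By (9) and the bound on the Hessian, $d(x_\theta,S)-b(x_\theta)\le CV$. Along the segment from $x_\theta$ to $\pi(x_\theta)\in A$, the function $d(\cdot,S)-b$ decreases at rate at least $1/2$. Hence
$$d(x_\theta,A)\le CV.\tag{10}$$

*Step 2: for each $x\in A\cap\overline B$, there is a $y\in A$ with $\|y-x\|\le\Lambda t$ and $\|y-z\|\ge R+t$.* It suffices to find $q\in S$ with
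$$\overline{\mathcal B}(q,2t)\subset A\cap\overline{\mathcal B}(x,\Lambda t).$$
Indeed $\|q-z\|\ge\rho$, so we can take for $y$ the point of this ball farthest from $z$.

In case (ii), such a $q$ exists by hypothesis. In case (i), take $q=\pi(x)$. Then $\|q-x\|\le2t$ and $\|q-z\|\le\rho+3t$, so (1) gives $\|q-p\|\le3\sqrt t$. Thus $b=2t$ on $\overline{\mathcal B}(q,2t)$, and this ball lies in $A$.

*Step 3: leaving $B$ within $A$.* Take $x$ and $y$ as in Step 2, and $\theta\in[0,1]$. Let $x'$ be a point of $A$ nearest to $x+\theta(y-x)$. Here $V\le\theta\Lambda^2t^2\le 16c\,\theta t$, and the segment $[x,y]$ is at distance at least $1/4$ from $z$. By (8) and (10),
$$\|x'-z\|\ge\|x-z\|+\theta t/2,\qquad\|x'-x\|\le2\theta\Lambda t.\tag{11}$$

Put $e=R-\|x-z\|$. If $e\le t/2$, the choice $\theta=2e/t$ gives $x'\in T$. If $e>t/2$, we use $y\in T$ instead. In this way,
$$d(x,T)\le4\Lambda\,(R-\|x-z\|)_+\qquad\text{for all }x\in A.\tag{12}$$

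*Step 4: the reach of $T$.* Let $x_0,x_1\in T$ with $\|x_0-x_1\|\le1/4$, and take $\theta=1/2$. By (8), $\|x_{1/2}-z\|\ge R-2V$. By (10), some point of $A$ is within $CV$ of $x_{1/2}$. Applying (12) to that point gives $d(x_{1/2},T)\le C\Lambda V$. Lemma 5 shows that $T$ has reach at least $1/(C\Lambda)$.

It remains to check the other assertions. Step 2 and the bound $b\le2t$ give $d_H(T,S)\le\Lambda t$. By (1), $S\cap B\subset\mathcal B(p,5\sqrt t)$, so $T$ and $S$ coincide outside this ball.

Finally, in case (ii), every point of $S\setminus\overline B$ belongs to the support of $P_z$. Letting $\theta\to0$ in (11) shows that these points are dense in $S\setminus B$. ∎

### 4.4. Proof of Theorem 3

A maximal $s$-separated subset of $S$ has $O(s^{-b_0})$ points, so $P^n(\varepsilon_n>2s)\le Cs^{-b_0}e^{-na_0s^{b_0}}$. By the Borel–Cantelli lemma, $\varepsilon_n=O((\ln n/n)^{1/b_0})$ almost surely. We argue on this event. Note that $\operatorname{diam}\mathcal X_n\to\operatorname{diam}S$.

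*Lower limit.* Let $u<\tau$ and $d(z,\mathcal X_n)\le u$. By (1), every observation $x$ nearest to $z$ satisfies
$$(1-u/\tau)\,\|x-\pi(z)\|^2\le d(z,\mathcal X_n)^2-d(z,S)^2\le2u\varepsilon_n .$$
This also holds when $z\in S$. So $\operatorname{diam}\sigma(z)=O(\sqrt{\varepsilon_n})=o(1/\ln n)$, uniformly in such $z$. Hence $\liminf\hat\tau_n\ge\tau$.

*Upper limit.* We always have $\hat\tau_n\le\operatorname{diam}S$. Suppose that the reach is finite, and let $u>\operatorname{reach}(S)$. Some $z_0$ with $d(z_0,S)<u$ has two distinct nearest points $x_0,x_1$ in $S$. Their midpoint $y$ is not in $S$. For every $z$,
$$d(z,S)^2-\|z-y\|^2\le\tfrac12\|z-x_0\|^2+\tfrac12\|z-x_1\|^2-\|z-y\|^2=\tfrac14\|x_0-x_1\|^2,$$
with equality at $z_0$.

Put $a=(u-d(z_0,S))/2$. Once $\varepsilon_n\le a$, we have $d(\cdot,\mathcal X_n)\le u$ and $F_y-F_y(z_0)\le2u\varepsilon_n$ on $\overline{\mathcal B}(z_0,a)$. Lemma 1(b) gives a point $z$ of this ball with $d(y,\sigma(z))\le u\varepsilon_n/a$. Since the vertices of $\sigma(z)$ lie in $S$,
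$$\operatorname{diam}\sigma(z)\ge d(y,S)-u\varepsilon_n/a>1/\ln n$$
for large $n$. Then $\hat\tau_n\le u$, and so $\limsup\hat\tau_n\le\tau$.

The event $\{\varepsilon_n\le\tau/8,\ \tau/4\le\hat\tau_n/3\le\tau/2\}$ therefore holds e.a.s. The probability of its complement is the new last term in (2). ∎

### 4.5. Proof of Corollary 1

Cover $S$ by finitely many charts $\psi$, shrunk so that their derivative bounds are uniform. In this proof, constants may depend on $P$ and $\tau$, and $t$ is small. Put $\gamma=(m+k+2\alpha)/2$.

For two nearby points of $S$, the image of their midpoint in a chart is within a constant times their squared distance of their Euclidean midpoint. By Lemma 5, $S$ has positive reach. The hypothesis of Theorem 3 holds with $b_0=m+\alpha$.

*Upper bound.* Let $z\in Z$, and write $\pi(z)=\psi(u_0)$ in a chart with $j$ constrained coordinates. The function $\phi(u)=\|\psi(u)-z\|$ has uniformly bounded first and second derivatives. Its minimum on the orthant is $\rho$, attained at $u_0$, so its derivatives in the $m-j$ free directions vanish there. Hence, for a small constant $c_1>0$, the lens $L(z,t)$ contains the image of the box
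$$u_0+[0,c_1\sqrt t\,]^{m-j}\times[c_1t,2c_1t]^j .$$

This box contains a cell of the fixed grid with sides $c_1\sqrt t/2$ in the free directions and $c_1t/2$ in the others. The image of that cell has volume at least $c_2t^{(m+j)/2}$ and is at distance at least $c_2t$ from $bS$. Its mass is thus at least $c_3t^\gamma$. There are $O(t^{-m})$ grid cells, so
$$P^n(g_n\ge t)\le Ct^{-m}e^{-c_3nt^\gamma}.$$
The Borel–Cantelli lemma gives $g_n=O(v_n)$ almost surely, and Theorems 1 and 3 apply.

*Lower bound.* By the minimality of $k$, some chart has $k$ constrained coordinates and contains points $p=\psi(u_0)$ where all of them vanish. At each such point, choose a unit vector $\nu$ with $\langle\nu,\partial_i\psi\rangle=0$ in the free directions and $\langle\nu,\partial_i\psi\rangle\le-c_4<0$ in the constrained ones. When $k=0$, this is possible because a compact manifold without boundary has $m<d$. The vector $\nu$ is a normal, so $z=p+\rho\nu\in Z$.

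If $\psi(u_0+h)\in L(z,t)$, then $\|h\|\le C\sqrt t$ by (1). Taylor's formula for $\phi$ then shows that the constrained coordinates of $h$ are at most $Ct$. Thus $P(L(z,t))\le Ct^\gamma$. Since $k<m$, we can move $p$ in a free direction and obtain at least $c_5t^{-1/2}$ disjoint lenses of this kind.

Take $t=av_n$ with $a$ small. The expected number of these lenses that are empty is at least $c_5t^{-1/2}n^{-2Ca^\gamma}$, which tends to infinity. The events that two disjoint sets are empty are negatively correlated. Chebyshev's inequality therefore gives $P^n(g_n\ge av_n)\to1$. Theorem 2(a) concludes the proof, with $c=a/10$. ∎

### 4.6. Proofs of the useful lemmas

*Proof of Lemma 1.* The function $F_y$ is a minimum of finitely many affine functions with gradients $2(y-x)$. The active ones at $z$ correspond to the points $x$ nearest to $z$. So $F_y$ is concave, with superdifferential $2(y-\sigma(z))$ at $z$. This characterizes its maximizers. The formula in (a) is the identity
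$$\sum\lambda_i\|x_i-z\|^2=\sum\lambda_i\|x_i-y\|^2+\|y-z\|^2.$$

For (b), the optimality condition on the ball gives $y'\in\sigma(z)$ and $\lambda\ge0$ with $y-y'=\lambda(z-z_0)$, where $\lambda=0$ unless $\|z-z_0\|=a$. By concavity,
$$F_y(z_0)\le F_y(z)+2\langle y-y',z_0-z\rangle=F_y(z)-2a\|y-y'\|.\qquad∎$$

*Proof of Lemma 2.* Write $z=p+s\nu$, where $\nu$ is a normal at $p$ and $s=d(z,S)\in[0,\rho]$. Since $p+\rho\nu\in Z$, some $x\in\mathcal X$ is within $\rho+g$ of this point.

The function $\varphi(u)=\|x-p-u\nu\|^2-u^2$ is affine, and it is non-negative on $[0,2\rho]$ by (1). Hence
$$\varphi(s)=2\varphi(\rho)-\varphi(2\rho-s)\le2\varphi(\rho)\le2(\tau g+g^2)\le\tfrac94\tau g.\qquad∎$$

*Proof of Lemma 4.* We have
$$(1-\theta)\|x_0-w\|^2+\theta\|x_1-w\|^2=\|x_\theta-w\|^2+V.\tag{13}$$
The left side of (8) is at most the square root of (13), and (8) follows.

For (9), we may assume $x_\theta\notin S$. Write $x_\theta=p+s\nu$ with $p=\pi(x_\theta)$, and apply (8) to $w=p+\tau\nu$. It remains to use $\|x_\theta-w\|=\tau-s\ge\tau/2$ and $\|x_i-w\|\ge\tau-d(x_i,S)$. ∎

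*Proof of Lemma 3.* Let $x_0=\pi(z)$ and $x_1\in L(z,t)\setminus L(z',10t)$. By (1),
$$\|x_1-x_0\|^2\le2(\tau t+t^2)\le\tfrac94\tau t.$$
Take $\theta=1/6$, so that $V\le\frac5{16}\tau t$ and $d(x_\theta,S)\le\|x_\theta-x_0\|\le\rho$. Let $x'=\pi(x_\theta)$. By (9), $\|x'-x_\theta\|\le\frac5{16}t$. Convexity of the norm gives
$$\|x'-z\|\le\rho+\tfrac16t+\tfrac5{16}t<\rho+\tfrac12t .$$

On the other hand, $\|x_0-z'\|\ge\rho$ and $\|x_1-z'\|\ge\rho+10t$. By (13),
$$\|x_\theta-z'\|^2\ge\rho^2+\big(\tfrac53-\tfrac5{16}\big)\tau t+\tfrac{50}{3}t^2\ge\big(\rho+\tfrac43t\big)^2 .$$
Therefore $\|x'-z'\|\ge\rho+\big(\frac43-\frac5{16}\big)t>\rho+t$. ∎

*Proof of Lemma 5.* Suppose that a point at distance $s<h_0$ from $T$ has two nearest points $x_0\ne x_1$. Put $h=\|x_0-x_1\|/2\le s$. The distance from their midpoint to $T$ is at least $s-\sqrt{s^2-h^2}\ge h^2/(2s)$. By hypothesis it is at most $4Kh^2$. Hence $s\ge1/(8K)$. ∎

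## 5. Conclusion and perspective

For supports with positive reach, the dimension, the boundary, the corners and the decay of the density enter the error bound only through the depth of the deepest empty lens. The Delaunay polyhedron with a constant radius attains this bound without estimating any of them, and Theorem 2 shows that its order cannot be improved on the local model.

This optimality is relative to the hypothesis of positive reach. The shapes of the local model may have new edges, and a lower-dimensional support is thickened near the removed lens. An estimator that knows more, for instance that the support is a polytope or is of class $\mathcal C^3$, can be more accurate on that smaller class. It would be interesting to find an analogue of Theorem 2 for higher smoothness.

Two other questions remain. Theorem 1 concerns the boundary in $\mathbb R^d$, so it does not estimate the manifold boundary $bS$ when $m<d$, a problem treated in [1] for smooth boundaries. Also, Theorem 3 is asymptotic and assumes that small balls have polynomial mass. Determining the exact cost of an unknown reach at a fixed sample size would complete the picture.
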